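# A Short Proof of Asymptotic Normality for Bayesian Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papageorgiou and Kontoyiannis showed that, under the Bayesian Context Trees (BCT) prior, the posterior distribution of the entropy rate of a variable-memory Markov chain is almost surely asymptotically normal. The hard part, which they import from a companion paper, is that the posterior identifies the true tree with probability 1. We give a short, self-contained proof of the whole theorem. The key step is to divide the prior on the wrong trees by a power of the distance to the true parameter. The resulting measure is still finite, so the likelihood ratio integrated against it is a convergent martingale. This disposes of all wrong trees together, with no expansion of marginal likelihoods, no induction over nodes and no law of the iterated logarithm. The same argument yields the known rate of concentration of the model posterior, and the limit theorems for the context-tree weighting entropy estimator.

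**Index Terms:** Entropy rate, Bayesian context trees, posterior consistency, asymptotic normality, martingales

## I. Introduction

How well the entropy rate of a source can be learned from a single sample path is a question that goes back to Shannon [1]; see [2] for a survey. A Bayesian answer was given by Papageorgiou and Kontoyiannis [3]. They start from the BCT prior on variable-memory chains [4], which is the mixture behind the context-tree weighting (CTW) algorithm [5], and they study the posterior that it induces on the entropy rate. Their main result [3, Theorem 2] is that this posterior is asymptotically normal along almost every sample path. Related results for independent data appear in [6].

The proof in [3] relies on Theorems 3.6 and 3.8 of [7], which give concentration of the posterior on the true tree and a central limit theorem (CLT) for the parameters. The first of these is the real obstacle, because a tree that is too large fits the data as well as the true one does. A second proof of it, with a rate, is given in [8]. There the posterior is represented as a branching process, and the Krichevsky–Trofimov probabilities are bounded from both sides. Internal nodes are then handled through conditional mutual information, and leaves through a higher-order expansion and the law of the iterated logarithm (LIL) for Markov chains. Each case needs an iteration through the tree. For penalised-likelihood estimators of the order or the tree, similar conclusions have been reached through martingale deviation inequalities [9], [10].

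The first contribution of this note is a direct proof of that concentration. It consists of three short estimates of a single likelihood ratio, none of which uses the closed form of the marginal likelihood. It also gives the rate obtained in [8, Theorem 4.2].

The second contribution is a short passage from there to the main theorem of [3]. Only the true tree has to be considered, and on that tree the ordinary CLT for independent summands is enough. Convergence of densities, used in [3], is not needed. No result of [3], [7] or [8] enters our proofs.

Finally, we deduce the two theorems of [3] on the CTW estimator, and we give two examples that clarify the statement of the main theorem.

Several ideas are borrowed. Bounding the numerator and the denominator of a posterior separately goes back to Schwartz [11]. That large models lose because they put little prior mass near the truth is the theme of [12], where it is proved in probability for independent data. Mixtures of likelihood ratios, with mixing measures that pile up near the true parameter, were used by Robbins [13] to obtain bounds of iterated-logarithm type. Symmetry is used to bound a marginal likelihood from below in [14], for example. What we have not found elsewhere is the use of a singular weight to separate models by their dimension, in Step 3 of the proof of Theorem 1.

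## II. Background: Classical Tools

Besides the CLT for independent, identically distributed (i.i.d.) variables, we use the following textbook facts. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathcal N(0,0)$ is the unit mass at zero.

**Finite Markov chains** [15]. A finite irreducible chain has a strictly positive stationary distribution, and every invariant vector is a multiple of it. From any initial state, the empirical frequencies of the states converge to this distribution almost surely (a.s.).

**Martingales** [16]. A nonnegative martingale converges a.s. to a finite limit. A martingale $S_n$ with $S_0=0$ and increments bounded by 1 satisfies the Azuma–Hoeffding inequality $\Pr(|S_n|\ge t)\le 2e^{-t^2/(2n)}$. Taking $t=2\sqrt{n\log n}$ and using the Borel–Cantelli lemma gives
$$S_n=O\big(\sqrt{n\log n}\big)\quad\text{a.s.}\tag{1}$$

**Dirichlet laws.** If $G_j$ are independent gamma variables with shapes $b_j$ and unit scale, then the vector $(G_j/\sum_i G_i)_j$ is Dirichlet with parameters $(b_j)_j$.

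## III. Bayesian Context Trees

Fix an alphabet $A=\{0,\dots,m-1\}$ with $m\ge2$, and a depth $D\ge0$. A *model* is a tree of depth at most $D$ in which every internal node has $m$ children. We write $\mathcal T(D)$ for the finite set of models, and identify a model $T$ with its set of leaves. Each leaf $s$ carries a probability vector $\theta_s$ on $A$. Reading the last $D$ symbols $u\in A^D$ backwards in time leads from the root to a unique leaf $s$, and the next symbol is drawn from $\theta_u:=\theta_s$.

In this way the parameters of every model are arrays $\theta=(\theta_u(j))$ in the same space $\mathbb R^{A^D\times A}$. Those belonging to $T$ form a compact convex set $\Theta_T$ of dimension $k_T=(m-1)|T|$. We call $\theta$ *positive* if all its entries are positive.

**Prior.** The BCT prior $\pi(T)$ on models depends on a hyperparameter $\beta\in(0,1)$. All we need is that $\pi(T)>0$ for every $T$. Given $T$, the vectors $\theta_s$ are independent and $\mathrm{Dir}(1/2,\dots,1/2)$, so the prior density on $\Theta_T$ is proportional to $\prod_{s\in T}\prod_j\theta_s(j)^{-1/2}$. This density is bounded away from zero, and it is bounded above near any positive $\theta$.

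**Posterior.** The data are $x=X_{-D+1}^n$, and likelihoods are conditional on the arbitrary initial context $X_{-D+1}^0$. Let $a_s(j)$ count the times $1\le i\le n$ at which $X_i=j$ is preceded by the context $s$. By conjugacy, given $T$ and $x$, the vectors $\theta_s$ are independent and Dirichlet with parameters $(a_s(j)+1/2)_j$.

**Entropy rate.** For positive $\theta$, which the prior gives probability 1, the blocks of length $D$ form an irreducible chain. Let $P_\theta$ be its transition matrix and $\mu_\theta$ its stationary distribution. The entropy rate is
$$H(T,\theta)=-\sum_{u\in A^D}\mu_\theta(u)\sum_{j\in A}\theta_u(j)\log\theta_u(j).\tag{2}$$
It depends only on the array $\theta$, and it is smooth in $\theta$. Indeed, the equations $\mu(I-P_\theta)=0$ sum to zero, so replacing one of them by $\sum_u\mu(u)=1$ gives a square system whose only solution is $\mu_\theta$. By Cramer's rule, $\mu_\theta$ is a rational function of $\theta$ with nonvanishing denominator.

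**The true model.** Any leaf above depth $D$ can be split without changing the chain. As in [7], [8], the model $T^*$ of a chain with parameters $\theta^*$ therefore means its *minimal* model, in which no $m$ sibling leaves all carry the same vector. Every chain has one, so this places no restriction on the source. The proof in [3] uses the same convention, and Section V shows that the main theorem is false without it.

Write $k=k_{T^*}$. Minimality enters only through the implication
$$T\ne T^*\ \text{ and }\ \theta^*\in\Theta_T\quad\Longrightarrow\quad k_T\ge k+(m-1)^2.\tag{3}$$
To see this, suppose that a leaf of $T$ were an internal node of $T^*$. All leaves of $T^*$ below that node would carry the same vector, and a deepest one together with its siblings would contradict minimality. So $T$ strictly extends $T^*$, and it has at least $m-1$ more leaves.

## IV. The Posterior of the Entropy Rate

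As in [3], the source is *positive-ergodic*, meaning that $\theta^*$ is positive. The transitions $Y_i=(X_{i-D}^{i-1},X_i)$ then form an irreducible chain on $A^D\times A$. Let $\mu^*(s)$ be the stationary probability of the context $s$. For $s\in A^D$, and by summation for $s\in T^*$,
$$a_s(j)/n\to q_s(j):=\mu^*(s)\theta^*_s(j)>0\quad\text{a.s.}\tag{4}$$

We describe a parameter $\theta$ by its relative error $v(u,j)=\theta_u(j)/\theta_u^*(j)-1$. This is an invertible affine change of coordinates that puts $\theta^*$ at the origin. The likelihood ratio of $\theta$ against $\theta^*$ is
$$L_n(v)=\prod_{i=1}^n\big(1+v(Y_i)\big),$$
and the posterior of $(T,\theta)$ is $L_n\,d\pi/Z_n$, where $Z_n=\int L_n\,d\pi$. Since
$$\sum_j\theta_u^*(j)\,v(u,j)=0\quad\text{for every }u,\tag{5}$$
each $L_n(v)$ is a nonnegative martingale with mean 1. By Tonelli's theorem, its integral against any fixed finite measure $\nu$ is also a nonnegative martingale, and therefore
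$$\sup_n\int L_n\,d\nu<\infty\quad\text{a.s.}\tag{6}$$

The measure $\nu$ is allowed to depend on $\theta^*$. This freedom drives the proof of the first theorem, which contains [3, Theorem 1].

**Theorem 1.** *Suppose the data come from a positive-ergodic chain with model $T^*\in\mathcal T(D)$, parameters $\theta^*$ and entropy rate $H^*$. For every $\beta\in(0,1)$ and $\epsilon>0$,*
$$1-\pi(T^*|x)=O\big(n^{-(m-1)^2/2+\epsilon}\big)\quad\text{a.s.}\tag{7}$$
*Moreover, the posterior of the entropy rate a.s. converges weakly to the unit mass at $H^*$.*

*Proof.* **Step 1: The denominator.** Let $B_n$ be the ball $\|v\|^2\le 1/(2n)$ in the affine hull of $\Theta_{T^*}$. It lies inside $\Theta_{T^*}$, because all entries of $1+v$ are positive there. On $B_n$,
$$L_n(v)L_n(-v)=\prod_{i=1}^n\big(1-v(Y_i)^2\big)\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12,$$
so $L_n(v)+L_n(-v)\ge1$. As $B_n$ is symmetric, the Lebesgue average of $L_n$ over it is at least $1/2$. Its volume is a constant times $n^{-k/2}$, and the prior density is bounded away from zero. Hence, for a constant $c_0>0$,
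$$Z_n\ge c_0\,n^{-k/2}.\tag{8}$$

**Step 2: Parameters far from $\theta^*$.** Let $p$ be the smallest entry of $\theta^*$. Taylor's theorem gives $\log(1+t)\le t-p^2t^2/2$ whenever $0\le 1+t\le1/p$. Applying this to each factor of $L_n$ and using (5),
$$\log L_n(v)\le\sum_{u,j}S_n(u,j)\,v(u,j)-\frac{p^2}{2}\sum_{u,j}a_u(j)\,v(u,j)^2,$$
where $S_n(u,j)=a_u(j)-\theta_u^*(j)\sum_i a_u(i)$. By (4), there is a constant $c>0$ such that, a.s., for all large $n$ and all $v$,
$$\log L_n(v)\le\|S_n\|\,\|v\|-2cn\|v\|^2.$$
Put $r_n=(\log n)/\sqrt n$. Each $S_n(u,j)$ is a martingale with increments bounded by 1, so (1) gives $\|S_n\|\le cnr_n$ for all large $n$, a.s. Then $\log L_n(v)\le-c(\log n)^2$ whenever $\|v\|>r_n$. Together with (8), this shows that
$$\pi\big(\|v\|>r_n\,\big|\,x\big)=O\big(n^{k/2}e^{-c(\log n)^2}\big)\quad\text{a.s.},\tag{9}$$
which tends to zero faster than any power of $n$. The last assertion of the theorem now follows from the continuity of (2).

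**Step 3: Wrong models near $\theta^*$.** Fix $\gamma$ with $k<\gamma<k+(m-1)^2$, and define
$$d\nu=\mathbf 1\{T\ne T^*\}\,\|v\|^{-\gamma}\,d\pi.$$
This measure is finite. If $\theta^*\notin\Theta_T$, then $\|v\|^{-\gamma}$ is bounded on the compact set $\Theta_T$. If $\theta^*\in\Theta_T$, then the prior density is bounded near $v=0$, and $\|v\|^{-\gamma}$ is integrable there because $k_T>\gamma$ by (3). Therefore (6) and (8) give, a.s.,
$$\pi\big(T\ne T^*,\ \|v\|\le r_n\,\big|\,x\big)\le\frac{r_n^\gamma}{Z_n}\int L_n\,d\nu=O\big(n^{-(\gamma-k)/2}(\log n)^\gamma\big).$$
Adding (9) and taking $\gamma$ close to $k+(m-1)^2$ proves (7). ∎

We can now prove the main theorem of [3].

**Theorem 2.** *In the setting of Theorem 1, let $H^{(n)}$ be a draw from the posterior of the entropy rate. Put $\widetilde H^{(n)}=H(T^*,\bar\theta^{(n)}_{T^*})$, where $\bar\theta^{(n)}_{T^*}$ is the mean of $\pi(\theta|T^*,x)$. For almost every realisation of the data, $\widetilde H^{(n)}\to H^*$ and*
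$$\sqrt n\,\big(H^{(n)}-\widetilde H^{(n)}\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_H^2),$$
*where the constant $\sigma_H^2$ is given by (11).*

*Proof.* Fix a realisation for which (4) holds and $\pi(T^*|x)\to1$. Conditioning on $T=T^*$ changes the posterior probability of any event by at most $1-\pi(T^*|x)$. We may therefore draw $H^{(n)}$ conditionally on $T=T^*$.

For a positive array $g=(g_s(j))_{s\in T^*,\,j\in A}$, let $F(g)=H(T^*,\theta)$, where $\theta_s(j)=g_s(j)/\sum_i g_s(i)$. The function $F$ is smooth on the positive orthant. Let $b_s(j)=a_s(j)+1/2$, and let $G_s(j)$ be independent gamma variables with shapes $b_s(j)$ and unit scale. Then
$$H^{(n)}\overset{\mathcal D}{=}F(G/n),\qquad\widetilde H^{(n)}=F(b/n),\qquad H^*=F(q).$$
Since $b/n\to q$, we have $\widetilde H^{(n)}\to H^*$.

Each $G_s(j)$ is distributed as a sum of $2a_s(j)+1$ i.i.d. gamma variables of shape $1/2$, and its mean and variance both equal $b_s(j)$. By the CLT and independence,
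$$(G-b)/\sqrt n\xrightarrow{\ \mathcal D\ }\mathcal N(0,\operatorname{diag}q).\tag{10}$$
In particular, $G/n\to q$ in probability. Now write
$$\sqrt n\,\big(F(G/n)-F(b/n)\big)=\frac{G-b}{\sqrt n}\cdot\int_0^1\nabla F\Big(\frac{b+t(G-b)}{n}\Big)\,dt.$$
The integral tends to $\nabla F(q)$ in probability. By (10) and Slutsky's lemma, the left side converges in distribution to $\mathcal N(0,\sigma_H^2)$, with
$$\sigma_H^2=\sum_{s\in T^*}\sum_{j\in A}q_s(j)\Big(\frac{\partial F}{\partial g_s(j)}(q)\Big)^2.\tag{11}$$
∎

**Remarks.** 1. At $g=q$ we have $\partial\theta_s(i)/\partial g_s(j)=(\delta_{ij}-\theta_s^*(i))/\mu^*(s)$. The chain rule turns (11) into $\nabla_\theta H^{\mathsf T}J\,\nabla_\theta H$, where $J$ is block diagonal with blocks $(\operatorname{diag}\theta_s^*-\theta_s^*\theta_s^{*\mathsf T})/\mu^*(s)$. This is the variance given in [3].

2. Theorem 2 does not need the rate in (7). For its purposes one may simply take $\gamma=k+1/2$ in Step 3.

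The two remaining theorems of [3] concern the estimator $\widehat H_{\rm CTW}=-\frac1n\log P_{\rm CTW}(x)$, where $P_{\rm CTW}(x)$ is the likelihood averaged over the prior. They need no new estimates.

**Theorem 3.** *In the setting of Theorem 1, $\widehat H_{\rm CTW}\to H^*$ a.s.*

**Theorem 4.** *In the setting of Theorem 1, $\sqrt n\,(\widehat H_{\rm CTW}-H^*)$ converges in distribution to a centred normal law.*

*Proof.* Put $f(u,j)=-\log\theta_u^*(j)$. The definition of $Z_n$ gives
$$n\widehat H_{\rm CTW}=\sum_{i=1}^n f(Y_i)-\log Z_n.$$
By (8), and by (6) with $\nu=\pi$, we have $\log Z_n=O(\log n)$ a.s. The stationary mean of $f$ is $H^*$, so Theorem 3 follows from (4). Theorem 4 follows from the CLT for finite irreducible chains [15], which states that $n^{-1/2}\sum_{i\le n}(f(Y_i)-H^*)$ has a centred normal limit from any initial state. ∎

## V. Examples

The two examples below concern the statement of Theorem 2. Neither is used in the proofs above.

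**A degenerate limit.** For uniform i.i.d. data, $F$ attains its maximum $\log m$ at $q$, so $\sigma_H^2=0$. The limit has no density, so an argument through convergence of densities cannot cover this case. The proof above applies unchanged.

**A non-minimal model.** Take $m=2$ and $D=3$, and write contexts with the most recent symbol first. Let $T^*=\{1,00,010,011\}$, with $\theta^*_{010}(0)=3/4$ and uniform vectors at the other leaves. The non-minimal model $T'=\{10,11,00,010,011\}$ describes the same chain. We show that it cannot replace $T^*$ in the centring of Theorem 2.

Let $\xi=\theta_{10}(0)$ and $\eta=\theta_{11}(0)$ vary, with the other leaves fixed. A run of ones has mean length $1+(1-\xi)/\eta$, and the following run of zeros has mean length $2+\xi/2$. The context $010$ occurs once in such a cycle with probability $\xi$, and otherwise not at all. Thus $\mu_\theta(010)=\xi/\ell$, where $\ell=3+\xi/2+(1-\xi)/\eta$.

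Let $\kappa>0$ be $\log 2$ minus the entropy of $(3/4,1/4)$. Near $\xi=\eta=1/2$, the entropy rate equals $\log2-\kappa\xi/\ell$ up to second-order terms. At that point $\ell=17/4$, and the two partial derivatives are $-5\kappa/\ell^2$ and $-\kappa/\ell^2$.

Let $\bar\xi$ and $\bar\eta$ be the posterior means under $T'$. Empirical transition probabilities out of distinct states are asymptotically independent and normal [17], so $\sqrt n\,(\bar\xi-\bar\eta)$ has a nondegenerate normal limit. Since $\mu^*(10)=\mu^*(11)$, the posterior mean of $\theta_1(0)$ under $T^*$ is $(\bar\xi+\bar\eta)/2+o_P(n^{-1/2})$. The other leaves have the same posterior means in both models. Hence
$$\sqrt n\,\big(H(T',\bar\theta^{(n)}_{T'})-\widetilde H^{(n)}\big)=-\frac{2\kappa}{\ell^2}\,\sqrt n\,(\bar\xi-\bar\eta)+o_P(1).$$
This does not tend to zero, as it would have to if Theorem 2 held with both centrings.

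## VI. Concluding Remarks

The proof comes down to a comparison of dimensions. The true model contributes at least a constant times $n^{-k/2}$ to $Z_n$. Every other model that contains $\theta^*$ has enough dimensions to integrate $\|v\|^{-\gamma}$ for some $\gamma>k$. Martingale convergence turns this integrability into an almost-sure bound, doing the work that the LIL does in [8].

The proof of Theorem 1 uses only that each model has positive prior weight, and that the prior densities are bounded above and away from zero near $\theta^*$. It therefore applies to non-conjugate priors as well. It does rely on the positivity of $\theta^*$, as Theorem 2 does in [3]. Model consistency is proved in [7] for ergodic chains that may have zero transition probabilities, and it would be interesting to find a singular weight that covers that case too.
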